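# The Gain from Adapting the Polynomial Order in the Regression Discontinuity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of a regression discontinuity can be matched to the Hölder smoothness $s$ of the response function through its bandwidth and through its polynomial order. We ask how much is lost when only the bandwidth may change, the equivalent kernel being fixed but otherwise arbitrary. Efficiency is measured in sample size against the minimax linear estimator, under asymptotic worst-case conditional mean squared error and with the best nonrandom bandwidth for each $s$. We show that the highest efficiency one kernel can maintain over $1\le s_*\le s\le s^*$ is asymptotic to $e/(e+\log(s^*/s_*))$ as $s^*\to\infty$. In contrast, the Bartlett local polynomial estimator of order $s-1$ has efficiency above $8/(\pi e)\approx0.937$ at every integer $s$, and this constant is sharp. For a class of kernels containing the uniform, Bartlett and Epanechnikov kernels, we also show that the risk at fixed $s$ grows linearly in the order, and that the ratio of the best order to $s$ tends to $1.044\ldots$ as $s\to\infty$.

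Keywords: Bode integral, boundary kernel, Hölder class, local polynomial, minimax efficiency, polynomial order

JEL Classification Numbers: C13, C14

## 1 Introduction

We study estimation of the jump $\alpha$ in

$$y=m(x)+\alpha d+\varepsilon,\qquad d=1\{x\ge x^*\},\qquad E(\varepsilon|x)=0, \tag{1}$$

where $m$ is continuous and has Hölder smoothness $s$ on each side of the known cut-off $x^*$.

Suppose that $s$ is only known to lie in $[s_*,s^*]$. The method of Lepski (1990) chooses from a family of linear estimators, one for each $s$. In the simplest such family the members share an equivalent kernel and differ in bandwidth. Sun (2005) lets the polynomial order vary as well, on the ground that an order higher than necessary adds variance without removing bias. Both families contain a rate optimal estimator for every $s$, so rates cannot separate them. Moreover, the weakness of a high order polynomial might be cured by a better kernel. This leads to our question. Is there one equivalent kernel that is reasonably efficient for all $s$, so that only the bandwidth needs adapting?

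At an interior point there is such a kernel. We show that at a discontinuity there is none, and we find the asymptotically exact loss.

Earlier work on efficiency treats one value of $s$ at a time. Donoho and Low (1992) and Donoho (1994) reduce minimax linear estimation to an extremal problem. Cheng, Fan and Marron (1997) find the Bartlett kernel to be the best nonnegative boundary weight and study efficiency under a bound on the Taylor remainder. For Hölder classes, Gao (2018) solves the boundary problem when $s=2$, and Imbens and Wager (2019) compute minimax weights numerically. The closest work is Armstrong and Kolesár (2020), who calculate the efficiency of local polynomials for small integer $s$ and find order $s-1$ best in those cases. Gelman and Imbens (2019) argue against high orders, and Pei, Lee, Card and Weber (2022) select the order by estimated mean squared error. We know of no earlier sharp efficiency bound over an unbounded range of Hölder exponents. We obtain three results.

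First, when the order follows the smoothness, little is lost. For every integer $s$, the Bartlett local polynomial estimator of order $s-1$ has efficiency above $8/(\pi e)$, and no larger constant is valid.

Second, for the standard compactly supported kernels, we describe the effect of using any order $r\ge s-1$. At fixed $s$ the risk is of exact order $r$. For large $s$ the efficiency approaches an explicit function of $(r+1)/s$, whose maximum is at $1.044\ldots$. A small excess order therefore helps when $s$ is large.

Third, and this is the main result, the best efficiency that a single equivalent kernel can guarantee over $[s_*,s^*]$ is

$$\frac{e}{e+\log(s^*/s_*)}\,(1+o(1))$$

as $s^*\to\infty$, uniformly in $1\le s_*\le s^*$. We construct kernels that attain it.

All three results concern linear estimators with the best nonrandom bandwidth for each $s$. The criterion is worst-case conditional mean squared error, and the limit in the sample size is taken first. We thus compare the families from which an adaptive rule chooses. The further cost of learning $s$ from the data is not studied here.

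The main tool comes from control theory. A one-sided kernel is a causal filter, so it obeys a form of the sensitivity integral of Bode (1945). A related logarithmic formula for filtering error is due to Yovits and Jackson (1955). Our kernels are built from the filters of Butterworth (1930).

Section 2 defines efficiency and relates it to risk. Section 3 treats local polynomial estimators, and Section 4 treats arbitrary fixed kernels. Section 5 gives some numerical values, and the Appendix contains the proofs.

We set $x^*=0$. The norm of $L_2(0,\infty)$ is $\|\cdot\|$, the imaginary unit is $\mathrm i$, and $C$ and $c$ are positive constants whose values may change.

## 2 Linear Estimation and Efficiency

Write $s=\ell+\tau$, with $\ell$ a nonnegative integer and $\tau\in(0,1]$, and let

$$[\varphi]_s=\sup_{u\ne v}\frac{|\varphi^{(\ell)}(u)-\varphi^{(\ell)}(v)|}{|u-v|^\tau}.$$

Following Sun (2005), let $\mathcal P(s,\delta,K)$ consist of the models (1) in which $|\alpha|\le K$, $m$ is continuous on $(-\delta,\delta)$, and $|m|,\dots,|m^{(\ell)}|$ and $[m]_s$ are at most $K$ on each of $(-\delta,0]$ and $[0,\delta)$. The law of $(x,\varepsilon)$ is held fixed.

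**Assumption 1:** The data $(x_i,y_i)$, $i\le n$, are iid. On $[-\delta,\delta]$, $x$ has a continuous density $f$ with $f(0)>0$, and $\sigma^2(x)=E(\varepsilon^2|x)$ is bounded and has positive one-sided limits $\sigma_\pm^2$ at zero.

A linear estimator has the form $\hat\alpha=\sum w_iy_i$, with weights depending on $x_1,\dots,x_n$. Its risk is

$$R_s(\hat\alpha)=\sup_{\mathcal P(s,\delta,K)}E\left[(\hat\alpha-\alpha)^2\,|\,x_1,\dots,x_n\right].$$

**Definition:** A *shape* is a real function $L\in L_2(0,\infty)$. Let $\mathcal D$ be the set of smooth functions on $[0,\infty)$ with bounded support, which need not vanish at zero. Put

$$\mu_L(\varphi)=\varphi(0)-\int_0^\infty L\varphi,\qquad B_s(L)=\sup\{|\mu_L(\varphi)|:\varphi\in\mathcal D,\ [\varphi]_s\le1\},$$

$$Q_s(L)=\|L\|^2B_s(L)^{1/s},\qquad Q_s^*=\inf_LQ_s(L),\qquad \operatorname{eff}_s(L)=\frac{Q_s^*}{Q_s(L)}, \tag{2}$$

with $Q_s(L)=\infty$ when $B_s(L)=\infty$. A shape is *regular of order $r$* if $|L(u)|\le Ce^{-cu}$ and $\mu_L$ vanishes on polynomials of degree at most $r$.

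Replacing $L$ by $L(\cdot/h)/h$ divides $\|L\|^2$ by $h$ and multiplies $B_s$ by $h^s$. Hence $Q_s$ is unchanged by dilation.

**Assumption 2:** The kernel $k$ is even, bounded and zero outside $[-1,1]$. For some integer $a\ge1$, it satisfies $(1-u)^{2a}\le k(u)\le1$ on $[0,1]$.

After scaling to $k(0)=1$, this covers the uniform, Bartlett, Epanechnikov, biweight and tricube kernels. The equivalent kernel of the local polynomial estimator of order $r$ is $L_r=kp_r$. Here $p_r$ is the unique polynomial of degree at most $r$ that makes $L_r$ regular of order $r$.

Any shape $L$ that is regular of order $r$ defines an estimator. For observations with $0\le x_i<\delta$, set

$$u_i=x_i/h_+,\qquad w_i=\frac{L(u_i)+k(u_i)p(u_i)}{n_+}, \tag{3}$$

where $n_+$ is the number of $x_i$ in $[0,h_+]$. The polynomial $p$ has degree at most $r$ and is chosen so that $\sum w_iu_i^j=1\{j=0\}$ for $0\le j\le r$. If there is no unique such $p$, use zero weights. On the left, use the same construction with $u_i=|x_i|/h_-$ and reverse the sign of the weights. Call the result $\hat\alpha_L$. For $L=L_r$ and $h_\pm<\delta$, it is the usual local polynomial estimator.

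**Theorem 1** *Let Assumptions 1 and 2 hold, let $s>0$, and put*

$$\Phi_s=\min_{b_\pm>0}\left\{K^2(b_++b_-)^2+\frac{\sigma_+^2b_+^{-1/s}+\sigma_-^2b_-^{-1/s}}{f(0)}\right\}.$$

*(a) If $L$ is regular of order $r\ge\ell$ and $h_\pm=\psi_\pm n^{-1/(2s+1)}$, then $n^{2s/(2s+1)}R_s(\hat\alpha_L)$ converges in probability to a constant. The minimum of this constant over $\psi_\pm>0$ is $\Phi_sQ_s(L)^{2s/(2s+1)}$.*

*(b) Every sequence of linear estimators satisfies, almost surely,*

$$\liminf_{n\to\infty}n^{2s/(2s+1)}R_s(\hat\alpha)\ge\Phi_s(Q_s^*)^{2s/(2s+1)}.$$

**Remarks**

1. This is a version of the renormalization results of Donoho and Low (1992) and Armstrong and Kolesár (2020). We include it to fix the meaning of (2). The risk depends on $L$ and $n$ through $Q_s(L)/n$, so $\operatorname{eff}_s(L)$ is a ratio of sample sizes giving equal risk. The corresponding ratio of risks is $\operatorname{eff}_s(L)^{2s/(2s+1)}$.

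2. The value of $Q$ that corresponds to the minimax linear risk lies between $Q_s^*$ and the infimum of $Q_s$ over regular shapes of order $\ell$. Every upper bound on $Q_s^*$ used below comes from such a shape. Theorems 2–4 therefore hold for any benchmark between these two.

## 3 Efficiency of the Local Polynomial Estimator

We begin with the order used by Sun (2005), namely $r=\ell$.

**Theorem 2** *Let $k(u)=(1-|u|)1\{|u|\le1\}$. For every integer $s\ge1$,*

$$\operatorname{eff}_s(L_{s-1})\ \ge\ \frac2\pi\prod_{j=1}^s\left(1+\frac{j}{s+1}\right)^{1/s}\ >\ \frac{8}{\pi e}. \tag{4}$$

*Moreover, $\operatorname{eff}_s(L_{s-1})\to8/(\pi e)$ as $s\to\infty$.*

To describe other orders and kernels, define for $\gamma\ge1$, with $0^0=1$,

$$\mathcal E(\gamma)=\frac{4}{\pi e}\,\frac{(\gamma+1)^{(\gamma+1)/2}}{\gamma^2(\gamma-1)^{(\gamma-1)/2}}.$$

Let $t_0=0.9575\ldots$ be the positive root of $t=\tanh2t$.

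**Theorem 3** *Let Assumption 2 hold.*

*(a) There is a constant $C$, depending only on $a$, such that for all real $s\ge1$ and all $r\ge\ell$,*

$$\left|\log\operatorname{eff}_s(L_r)-\log\mathcal E\Big(\frac{r+1}{s}\Big)\right|\le C(\eta+\sqrt\eta),\qquad\eta=\frac{\log(r+2)}{s}.$$

*(b) For each $s>0$ there are constants $c$ and $C$, depending on $s$ and $k$, such that for all $r\ge\ell$,*

$$c(r+1)\le\operatorname{eff}_s(L_r)^{-2s/(2s+1)}\le C(r+1).$$

*(c) Let $r(s)$ maximize $\operatorname{eff}_s(L_r)$ over $r\ge\ell$. As $s\to\infty$,*

$$\frac{r(s)}s\to\frac1{t_0}=1.044\ldots,\qquad\operatorname{eff}_s(L_{r(s)})\to\frac{4e}{\pi}\,t_0\sqrt{1-t_0^2}=0.9558\ldots$$

**Remarks**

1. By Theorem 2, the Bartlett estimator needs less than 6.8% more data than the best linear estimator, whatever the integer $s$.

2. The bound (4) is claimed for integers only. For real $s\ge1$, Theorem 3(a) shows that $\operatorname{eff}_s(L_\ell)$ is bounded away from zero and tends to $\mathcal E(1)=8/(\pi e)$ under any kernel satisfying Assumption 2.

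3. Part (b) quantifies the objection to high orders. Even after the bandwidth is reoptimized, the risk grows in proportion to the order. The proof shows that $B_s(L_r)$ is of order $r^{1/2-s}$. For the uniform kernel this is the classical endpoint behavior of Legendre series (Gronwall, 1913; Agakhanov and Natanson, 1966).

4. Part (c) shows that the lowest admissible order is not always the best. Section 5 gives a finite example.

## 4 The Best Kernel of Fixed Shape

We now allow any shape, but require that it serve the whole range of smoothness. The bandwidths may still depend on $s$.

**Theorem 4** *(a) As $s^*\to\infty$, uniformly in $s_*\in[1,s^*]$,*

$$\sup_L\ \inf_{s\in[s_*,s^*]}\operatorname{eff}_s(L)=\frac{e}{e+\log(s^*/s_*)}\,(1+o(1)).$$

*The same holds if the supremum is restricted to regular shapes of order at least $s^*$.*

*(b) Every shape satisfies*

$$\sum_{s=1}^\infty\frac{\operatorname{eff}_s(L)}{s}\le\frac{\pi e^2}{4}.$$

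**Remarks**

1. Three strategies can now be compared over $[1,s^*]$. A local polynomial of fixed order $r\ge s^*-1$ has worst efficiency $O((s^*)^{-3/2})$. The best fixed shape has worst efficiency asymptotic to $e/\log s^*$. A local polynomial whose order follows $s$ has efficiency bounded away from zero. For large $s^*$, the family proposed by Sun (2005) thus has a better worst efficiency than every family generated by a bandwidth alone.

2. The loss is caused by the boundary. Define the same quantities for shapes on $\mathbb R$, and let $s$ be an integer. The argument of Lemma A.1(a) below and Plancherel's identity give
$$\|L\|_{L_2(\mathbb R)}^2\ge\frac1\pi\int_0^\infty(1-B_s\omega^s)_+^2\,d\omega,$$
so $Q_s^*\ge1/(3\pi)$. Now take an integrable shape whose Fourier transform equals one on $[-1,1]$, such as the de la Vallée Poussin kernel. The Bohr–Favard inequality gives $B_s\le(\pi/2)(1+\int|L|)$ for every $s$. This one shape has efficiency bounded away from zero over all integers $s$.

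3. The reason for the difference is as follows. A two-sided kernel can remove all bias on a band of frequencies at finite cost in variance. A one-sided kernel pays, at each frequency, for the logarithm of the factor by which it reduces the bias. At unit variance, efficiency at smoothness $s$ requires a reduction of about $e^{-s}$ at frequencies of order $1/s$. Each doubling of $s^*$ then adds a fixed amount to the cost.

## 5 Numerical Values

For the Bartlett kernel and integer $s$, the proof of Theorem 2 also gives the sample size needed with order $s$ relative to that needed with order $s-1$:

$$\frac{Q_s(L_s)}{Q_s(L_{s-1})}=\frac{(s+1)(s+2)(2s+1)}{s^2(2s+3)}\left[2\binom{2s+1}{s}\frac{s^s(s+2)^{s+2}}{(2s+2)^{2s+2}}\right]^{1/s}. \tag{5}$$

Table I: The Bartlett Local Polynomial Estimator

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound in (4) | 0.955 | 0.949 | 0.946 | 0.944 |
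| Cost (5) of one extra order | 2.278 | 1.420 | 1.220 | 1.136 |

An extra order is costly at the degrees of smoothness usually assumed in applications. The ratio (5) is about $1.0003$ at $s=15$ and $0.9985$ at $s=16$, where the higher order is the better one.

## 6 Appendix of Proofs

For a shape $L$ and $\operatorname{Re}z>0$, let

$$F(z)=\int_0^\infty e^{-zu}L(u)\,du,\qquad S=1-F.$$

On the imaginary axis these are defined almost everywhere by Plancherel's theorem. We write $\mu$ for $\mu_L$. We first prove four lemmas.

**Lemma A.1** *(a) If $B_s(L)<\infty$, then $|S(\mathrm i\omega)|\le2^{1-\tau}B_s(L)|\omega|^s$ for almost every $\omega$.*

*(b) If $L$ is regular of order $\ell$, then $B_s(L)<\infty$, and $|\mu(\varphi)|\le B_s(L)[\varphi]_s$ for every $\varphi$ with $[\varphi]_s<\infty$.*

*(c) Suppose also that $s\ge1$. Let $q$ be the integer with $q\le s<q+1$, and let*

$$G(u)=-\int_u^\infty\frac{(t-u)^{q-1}}{(q-1)!}L(t)\,dt,\qquad u\ge0.$$

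*Then $G$ has Fourier transform $\hat G(\omega)=S(\mathrm i\omega)/(-\mathrm i\omega)^q$, and $B_s(L)\le\int_0^\infty(1+u)|G(u)|\,du$.*

**Proof of Lemma A.1. Part (a).** Take $\chi\in\mathcal D$ with $0\le\chi\le1$ and $\chi=1$ near zero. We have $|\cos u-\cos v|\le2^{1-\tau}|u-v|^\tau$. By Leibniz's rule, as $T\to\infty$,

$$[\chi(\cdot/T)\cos(\omega\cdot+\theta)]_s\le2^{1-\tau}|\omega|^s+o(1)$$

uniformly in $\theta$. Hence $\limsup_T|\mu(\chi(\cdot/T)e^{-\mathrm i\omega\cdot})|\le2^{1-\tau}B_s|\omega|^s$. Since $L\chi(\cdot/T)\to L$ in $L_2$, the quantity inside the modulus converges to $S(\mathrm i\omega)$ almost everywhere along a subsequence.

**Part (b).** Taylor's formula gives $B_s\le\int|L(u)|u^sdu$. Given $\varphi$, let $\varphi_T$ equal $\varphi$ on $[0,T]$, and continue it beyond $T$ by its Taylor polynomial of degree $\ell$ at $T$. Then $[\varphi_T]_s\le[\varphi]_s$ and $|\varphi-\varphi_T|\le[\varphi]_su^s1\{u>T\}$, so $\mu(\varphi_T)\to\mu(\varphi)$.

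Subtracting that polynomial from $\varphi_T$ gives a function of bounded support, with the same seminorm and the same value of $\mu$. Smooth averages of its translates $u\mapsto u+t$, $t>0$, lie in $\mathcal D$, approximate it uniformly, and have no larger seminorm.

**Part (c).** Taylor's formula with integral remainder gives $\mu(\varphi)=\int G\varphi^{(q)}$. Taking $\varphi=e^{-\mathrm i\omega u}$ gives $\hat G$. Let $[\varphi]_s\le1$. If $s=q$, then $|\varphi^{(q)}|\le1$. Otherwise $q=\ell$, so $\int G=\mu(u^q/q!)=0$, and $|\varphi^{(q)}(u)-\varphi^{(q)}(0)|\le u^\tau\le1+u$. ■

The next lemma is the form of Bode's integral that we need. Let $\Xi(t)=t^2-1-2\log t$. This function is nonnegative, and it decreases on $(0,1]$.

**Lemma A.2** *Every shape satisfies*

$$\|L\|^2\ge\frac1\pi\int_0^\infty\Xi(|S(\mathrm i\omega)|)\,d\omega.$$

**Proof of Lemma A.2.** Both $F$ and $S/(1+z)$ belong to the Hardy space $H^2$ of the right half-plane. A function in $H^2$ is the Poisson integral of its boundary values, and the logarithm of its modulus is at most the Poisson integral of the logarithm of its boundary modulus (Garnett, 1981, Chapter II). Also, $\log|1+z|$ equals its own Poisson integral. Hence $U=\log|S|+\operatorname{Re}F$ satisfies, for $t>0$,

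$$\pi tU(t)\le\int_{\mathbb R}\frac{t^2}{t^2+\omega^2}U(\mathrm i\omega)\,d\omega.$$

Since $\Xi(|S|)=|F|^2-2U$, Plancherel's identity gives

$$\int_{\mathbb R}\frac{t^2}{t^2+\omega^2}\Xi(|S(\mathrm i\omega)|)\,d\omega\le2\pi\|L\|^2-2\pi tU(t).$$

As $t\to\infty$, the functions $\sqrt te^{-tu}$ tend weakly to zero in $L_2$, so $F(t)=o(t^{-1/2})$. Therefore $U(t)=O(F(t)^2)=o(1/t)$. Monotone convergence and symmetry in $\omega$ finish the proof. ■

For an integer $N\ge1$ and $c>0$, the Butterworth high-pass filter is

$$S_{N,c}(z)=\prod_{j=1}^N\frac{z}{z-c\,\mathrm i\,e^{\mathrm i\pi(2j-1)/(2N)}}.$$

Its poles have modulus $c$ and lie in the left half-plane, at an angle of at least $\pi/(2N)$ from the imaginary axis. Their sum is $-c/\sin(\pi/(2N))$. For $\omega>0$,

$$|S_{N,c}(\mathrm i\omega)|=\frac{\omega^N}{(\omega^{2N}+c^{2N})^{1/2}}\le\min(1,\omega/c)^N. \tag{A.1}$$

**Lemma A.3** *Let $s\ge1$. Let $S=\prod_jS_{N_j,c_j}$ be a finite product with $\sum N_j\ge s+6$, and let $W\ge\sum N_jc_j$. Then $S$ comes from a shape $L$ that is regular of order $\sum N_j-1$, and*

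$$\|L\|^2\le\sum_j\frac{c_j}{\sin(\pi/(2N_j))},\qquad B_s(L)\le Cs^2\Big(W^{-s}+W^6\sup_{\omega>0}\frac{|S(\mathrm i\omega)|}{\omega^{s+6}}\Big),$$

*where $C$ is an absolute constant.*

**Proof of Lemma A.3.** The function $F=1-S$ is real rational, vanishes at infinity, and has its poles in the left half-plane. It is therefore the Laplace transform of a real, exponentially decaying $L$. The zero of $S$ at the origin gives the order of $L$.

On the imaginary axis $|S|\le1$, so $|F|^2\le2\operatorname{Re}F$. The right side is the Fourier transform of $L(|u|)$ and is integrable. Fourier inversion gives $\|L\|^2\le L(0)=\lim_{z\to\infty}zF(z)$. This limit is minus the sum of the poles, which proves the first bound.

By dilation, it is enough to prove the second bound when $W=1$. Fix $\omega>0$ and let $\rho=\max(1,1/\omega)$. Let $\zeta$ be a pole of the $j$-th factor. If $\omega\ge2c_j$, then $|\mathrm i\omega-\zeta|\ge\omega/2$. Otherwise $N_j\le1/c_j<2/\omega$, and

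$$|\mathrm i\omega-\zeta|\ge\omega\sin(\pi/(2N_j))\ge\omega/N_j\ge\omega^2/2.$$

In both cases $|\mathrm i\omega-\zeta|^{-1}\le2\rho^2$. With $G$ as in Lemma A.1(c),

$$\frac{\hat G'}{\hat G}=-\frac1\omega\Big(q+\sum_\zeta\frac{\zeta}{\mathrm i\omega-\zeta}\Big),\qquad\sum_\zeta|\zeta|\le1.$$

Thus $|\hat G'/\hat G|\le3s\rho^3$ and $|(\hat G'/\hat G)'|\le7s\rho^5$, so $|\hat G''|\le16s^2\rho^6|\hat G|$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$B_s\le C\|(1+u^2)G\|\le C\|\hat G-\hat G''\|\le Cs^2\|\rho^6\hat G\|.$$

Finally, $\rho^6|\hat G|$ is at most $\omega^{-s-6}|S|$ on $(0,1]$ and at most $1/\omega$ on $[1,\infty)$. ■

The last lemma gives the size of the benchmark $Q_s^*$, which is closely tied to Kolmogorov-type inequalities on the half-line; see Zelikin and Zelikina (1999) for related estimates. When the $s$-th derivative is measured in $L_2$, Kalyabin (2004) gives the squared sharp constant $1/\sin(\pi/(2s))$, which has the same leading term $2s/\pi$. We need an explicit version for the Hölder seminorm.

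**Lemma A.4** *For $s>0$,*

$$Q_s^*\ge2^{-(1-\tau)/s}\frac{4s^2}{\pi(2s+1)}. \tag{A.2}$$

*For $s\ge1$, $|\log(\pi Q_s^*/(2s))|\le C\log(s+1)/s$.*

**Proof of Lemma A.4.** Let $B_s(L)<\infty$. It is positive, since otherwise Lemma A.1(a) would give $F=1$ on the imaginary axis. Put $\Omega=(2^{1-\tau}B_s)^{-1/s}$. Lemmas A.1(a) and A.2 give

$$\|L\|^2\ge\frac\Omega\pi\int_0^1\Xi(v^s)\,dv=\frac\Omega\pi\Big(\frac1{2s+1}-1+2s\Big),$$

which is (A.2). For the upper bound, apply Lemma A.3 to $S_{N,1}$ with $N=W=\lceil s\rceil+6$. It gives $Q_s^*\le(Cs^8)^{1/s}/\sin(\pi/(2N))$. ■

**Proof of Theorem 1.** Given weights $w_i$ and bandwidths $h_\pm\to0$, let $\nu_n^\pm$ put mass $\pm w_i$ at $u_i=|x_i|/h_\pm$ for each observation on the corresponding side. Fix $\varphi_\pm\in\mathcal D$ with $[\varphi_\pm]_s\le1$. The regression function equal to $\pm Kh_\pm^s\varphi_\pm(|x|/h_\pm)$ on the two sides belongs to $\mathcal P(s,\delta,K)$ for large $n$. Under it, the conditional bias is

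$$K\sum_\pm h_\pm^s\left(\nu_n^\pm(\varphi_\pm)-\varphi_\pm(0)\right). \tag{A.3}$$

**Part (a).** Consider the observations in $[0,\delta)$. For bounded integrable $g$, Chebyshev's inequality and dominated convergence give $n_+^{-1}\sum g(u_i)\to_p\int g$. The same holds with the factor $\sigma^2(x_i)/\sigma_+^2$ inserted.

Apply this to $L(u)u^j$ and $k(u)u^j$. It follows that the polynomial $p$ in (3) exists with probability tending to one, and that its coefficients tend to zero in probability. The conditional variance from this side is therefore $\sigma_+^2\|L\|^2(1+o_p(1))/(nh_+f(0))$.

Let $\mathcal F$ be the set of $\varphi$ on $[0,\infty)$ with $[\varphi]_s\le1$ and $\varphi(0)=\dots=\varphi^{(\ell)}(0)=0$. On $[0,\delta)$, each admissible regression function is a polynomial of degree at most $\ell$ plus $Kh_+^s\varphi(x/h_+)$ for some $\varphi\in\mathcal F$. The weights reproduce the polynomial exactly.

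Members of $\mathcal F$ satisfy $|\varphi(u)|\le u^s$. By the Arzelà–Ascoli theorem, $\mathcal F$ is totally bounded in the norm $\sup_u|\varphi(u)|/(1+u)^{s+1}$. Since $\sum|w_i|(1+u_i)^{s+1}=O_p(1)$, we obtain $\nu_n^+(\varphi)\to_p\int L\varphi$ uniformly on $\mathcal F$.

The left side is treated in the same way. By Lemma A.1(b), the worst bias is at most $K(h_+^s+h_-^s)(B_s+o_p(1))$, and (A.3) gives the matching lower bound. The normalized risk thus converges to

$$K^2B_s^2(\psi_+^s+\psi_-^s)^2+\frac{\|L\|^2}{f(0)}\Big(\frac{\sigma_+^2}{\psi_+}+\frac{\sigma_-^2}{\psi_-}\Big).$$

Substitute $B_s\psi_\pm^s=Q_s(L)^{s/(2s+1)}b_\pm$ and minimize.

**Part (b).** Take $h_\pm=h=n^{-1/(2s+1)}$, so that $nh=h^{-2s}$. By Bernstein's probability inequality and the Borel–Cantelli lemma, the counting measures of the $u_i$ on each side, divided by $nh$, converge vaguely to $f(0)\,du$ almost surely. Fix a realization with this property.

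Take a subsequence along which $nhR_s$ tends to its lower limit, which we may assume finite. We may also assume that $nh\sum w_i^2\sigma^2(x_i)$, summed over either side, tends to a limit $v_\pm$. For continuous $\varphi$ of bounded support, the Cauchy–Schwarz inequality gives

$$\limsup|\nu_n^\pm(\varphi)|^2\le v_\pm f(0)\|\varphi\|^2/\sigma_\pm^2.$$

The same inequality bounds the total variation of $\nu_n^\pm$ on bounded intervals. Along a further subsequence, $\nu_n^\pm$ therefore converges vaguely on $[0,\infty)$ to $L_\pm(u)\,du$, where $\|L_\pm\|^2\le v_\pm f(0)/\sigma_\pm^2$. By (A.3), the lower limit is at least

$$K^2\big(B_s(L_+)+B_s(L_-)\big)^2+\frac{\sigma_+^2\|L_+\|^2+\sigma_-^2\|L_-\|^2}{f(0)}.$$

Now use $\|L_\pm\|^2\ge Q_s^*B_s(L_\pm)^{-1/s}$ and minimize as before. ■

**Proof of Theorem 2.** For an integer $N\ge1$, let

$$g(u)=\frac{u^{N-1}(1-u)^{N+1}}{(N-1)!}.$$

Let $L=-g^{(N)}$ on $[0,1]$ and $L=0$ elsewhere. Integration by parts gives

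$$\mu(\varphi)=(-1)^N\int_0^1g\,\varphi^{(N)}. \tag{A.4}$$

So $L$ is regular of order $N-1$. On $[0,1]$ it is a polynomial of degree $N$ that vanishes at one. It is therefore the Bartlett equivalent kernel $L_{N-1}$. By (A.4) and Lemma A.1(b),

$$B_N(L)=\int_0^1g=\frac{(N+1)!}{(2N+1)!}.$$

Next apply (A.4) to the polynomial $-g^{(N)}$. Its value at zero is $N(N+1)$, and its $N$-th derivative is $(-1)^N(2N)!/(N-1)!$. Hence

$$\|L\|^2=N(N+1)-\frac{N(N+1)}{2N+1}=\frac{2N^2(N+1)}{2N+1}.$$

Taking $N=s$ and using (A.2) with $\tau=1$ gives the first inequality in (4).

The points $j/(s+1)$, $1\le j\le s$, are obtained by contracting the midpoints $(j-\frac12)/s$ toward $\frac12$. Both sets of points are symmetric about $\frac12$. Strict concavity of the logarithm gives

$$\frac1s\sum_j\log\Big(1+\frac j{s+1}\Big)\ge\frac1s\sum_j\log\Big(1+\frac{j-1/2}{s}\Big)>\int_0^1\log(1+v)\,dv=\log\frac4e.$$

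This is the second inequality. The first sum converges to the integral, and (A.2) is asymptotically exact by Lemma A.4. This proves the limit.

To obtain (5), take $N=s+1$ and integrate (A.4) by parts once. This gives $B_s(L_s)=\int|g'|=2g(s/(2s+2))$. ■

**Proof of Theorem 3.** Put $N=r+1$ and $L=L_r$. Let $P_j$ and $T_j$ be the Legendre and Chebyshev polynomials evaluated at $1-2u$. Expansion in the $P_j$ shows that every polynomial $p$ of degree less than $J$ satisfies

$$p(0)^2\le J^2\int_0^1p^2, \tag{A.5}$$

and that equality is attained by a nonzero $p$.

Since $\int Lp=p(0)$ for degrees less than $N$, the equality case gives $\|L\|\ge N$. Let $A=p_r(0)=\int_0^1kp_r^2$. Applying (A.5) to $(1-u)^ap_r$ gives $A^2\le(N+a)^2A$. As $k\le1$,

$$N^2\le\|L\|^2\le A\le(N+a)^2. \tag{A.6}$$

**Part (a).** We bound $|S|$ from above, and then use Lemma A.2 to show that this bound is nearly attained. Define

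$$\phi(v)=\int_v^1\frac{\sqrt{1-t^2}}{t}\,dt\quad(0<v\le1),\qquad\phi(v)=0\quad(v>1).$$

Then $\int_0^1\phi=\pi/4$, and $\phi(1/\cosh t)=t-\tanh t$. We claim that, for some $C_0\ge1$,

$$|S(2\mathrm iNv)|\le C_0N^2e^{-N\phi(v)},\qquad v>0. \tag{A.7}$$

By (A.6), $|\mu(\varphi)|\le CN\sup_{[0,1]}|\varphi|$. This proves (A.7) when $N\phi(v)\le1$. Otherwise $v=1/\cosh t$ with $t>1/N$. Shifting the contour in the Fourier integral by $\mathrm it$ shows that the coefficient of $T_j$ in $e^{-2\mathrm iNvu}$ has modulus at most $2e^{Nv\sinh t-jt}$. We have $\mu(T_j)=0$ for $j<N$, and summing over $j\ge N$ gives (A.7).

Let $D(v)\ge0$ be the logarithm of the ratio of the right side of (A.7) to the left side. Apply Lemma A.2, using $\Xi(t)\ge-1-2\log t$ for $\omega\le4N$ and $\Xi\ge0$ elsewhere. This gives

$$(N+a)^2\ge N^2+\frac{4N}{\pi}\int_0^2D-CN\log(N+1),$$

and so

$$\int_0^2D\le C\log(N+1). \tag{A.8}$$

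Put $\gamma=N/s\ge1$, $\Psi(v)=-N\phi(v)-s\log(2Nv)$ and $M=\sup\Psi$. We have $v\Psi'(v)=N\sqrt{(1-v^2)_+}-s$, which implies $\Psi'\ge-s$. The maximum is at $v_0=\sqrt{1-\gamma^{-2}}$, with $\Psi$ extended continuously to zero when $\gamma=1$. Substitution gives

$$e^{M/s}=\frac e{2s}\,\frac{(\gamma-1)^{(\gamma-1)/2}}{(\gamma+1)^{(\gamma+1)/2}},\qquad\text{that is,}\qquad N^2e^{M/s}=\frac{2s}{\pi\mathcal E(\gamma)}. \tag{A.9}$$

Let $\xi=\min(1,\sqrt\eta)$. By (A.8), some $v\in(v_0,v_0+\xi)$ has $D(v)\le C\log(N+1)/\xi$. As $S$ is continuous, Lemma A.1(a) applies at this point and yields

$$\log(2B_s)\ge\Psi(v)-D(v)\ge M-Cs(\eta+\sqrt\eta).$$

For the opposite bound, the function $G$ of Lemma A.1(c) is supported on $[0,1]$, so $B_s\le2\|G\|$. From (A.7) and $(2N)^{-s}=e^{\Psi(1)}\le e^M$, we get

$$|\hat G(\omega)|\le CN^3e^M\min(1,2N/|\omega|).$$

Hence $B_s\le CN^4e^M$. We have shown that $s^{-1}\log B_s=M/s+O(\eta+\sqrt\eta)$. Combining this with (A.6), (A.9) and Lemma A.4 proves part (a).

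**Part (b).** By (A.6), it is enough to show that $B_s(L_r)$ is of exact order $N^{1/2-s}$ for large $N$.

For the upper bound, apply (A.5) to $(1-u)^{a+1}p_r$. Since $u\le1-(1-u)^2$,

$$\int_0^1ukp_r^2\le A-\frac{A^2}{(N+a+1)^2}\le(N+a+1)^2-A\le CN.$$

We use the following consequence of the theorem of Gopengauz (1967). If $[\varphi]_s\le1$ and $r\ge4\ell+5$, then some polynomial $p$ of degree at most $r$ satisfies $|\varphi-p|\le C_s(\sqrt{u(1-u)}/r)^s$ on $[0,1]$. It follows that

$$|\mu(\varphi)|\le CN^{-s}\int_0^1k|p_r|u^{s/2}\le CN^{-s}\Big(\int_0^1ukp_r^2\Big)^{1/2}\Big(\int_0^1u^{s-1}\Big)^{1/2}\le CN^{1/2-s}.$$

For the lower bound, let $\beta_j=\int LP_j$, which equals one for $j<N$. Parseval's identity and (A.6) give

$$\sum_{j\ge N}(2j+1)\beta_j^2\le2aN+a^2.$$

Hence some $j$ in $I=\{N,\dots,N+4a\}$ has $|\beta_j|\le1/2$, and so $|\mu(P_j)|\ge1/2$. Recall that

$$P_j=\sum_{l=0}^jb_lb_{j-l}T_{|j-2l|},\qquad b_l=\binom{2l}{l}4^{-l}\le(l+1)^{-1/2}.$$

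At most $4a+2$ of these terms have degree $N$ or more, and each has a coefficient $O(N^{-1/2})$. Thus $\max_{j\in I}|\mu(T_j)|\ge c\sqrt N$.

Let $b=\ell+1$ and $\varphi_j=(-16u(1-u))^bT_{j-2b}$. The identity $-16u(1-u)T_l=T_{l+2}-2T_l+T_{l-2}$ gives

$$\mu(\varphi_j)=\sum_{l=0}^{2b}(-1)^l\binom{2b}{l}\mu(T_{j-2l}).$$

Because $\mu(T_l)=0$ for $l<N$, these equations for $j\in I$ form a unit triangular system whose matrix does not depend on $N$. Therefore $\max_{j\in I}|\mu(\varphi_j)|\ge c\sqrt N$.

Bernstein's polynomial inequality gives $|T_j^{(l)}|\le C_lj^l(u(1-u))^{-l/2}$. By Leibniz's rule, $|\varphi_j^{(l)}|\le CN^l$ on $[0,1]$ for $l\le b$. The cases $l=\ell$ and $l=\ell+1$ give $[\varphi_j]_s\le CN^s$ on $[0,1]$. Continue $\varphi_j$ by zero beyond one, which does not increase the seminorm. Lemma A.1(b) now gives $B_s\ge cN^{1/2-s}$.

**Part (c).** A maximizer exists by part (b). We have

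$$(\log\mathcal E)'(\gamma)=\operatorname{artanh}(1/\gamma)-2/\gamma.$$

So $\mathcal E$ increases up to $1/t_0$ and decreases afterwards, and substitution gives the stated maximum. Also $\mathcal E(\gamma)\le C/\gamma$.

For $N\le s^3$, the error in part (a) tends to zero uniformly. For $N>s^3$ and large $s$, part (a) gives $\log\operatorname{eff}_s(L_r)\le C-\frac13\log N$, which tends to $-\infty$. Both limits follow. ■

**Proof of Theorem 4. Part (a).** Put $\Lambda=1+e^{-1}\log(s^*/s_*)$. We must show that the supremum is $(1+o(1))/\Lambda$. All limits below are uniform in $s_*$.

*Upper bound.* Let $s_1=\max(s_*,\log s^*)$ and $\Lambda_1=1+e^{-1}\log(s^*/s_1)$. Then $s_1\to\infty$ and $\Lambda_1/\Lambda\to1$. By Lemma A.4,

$$A_1:=\sup_{s\ge s_1}\frac{2^{1/s}Q_s^*}{s}\to\frac2\pi.$$

Suppose that $\operatorname{eff}_s(L)\ge\theta>0$ on $[s_*,s^*]$. Dilate $L$ so that $\|L\|^2=A_1/\theta$. Then $2B_s(L)\le s^s$ on $[s_1,s^*]$. Applying Lemma A.1(a) to a countable dense set of $s$ gives, for almost every $\omega>0$,

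$$-\log|S(\mathrm i\omega)|\ge H(\omega):=\max_{s_1\le s\le s^*}s\log\frac1{s\omega}.$$

The maximizer is the point of $[s_1,s^*]$ nearest to $1/(e\omega)$. Splitting the integral at $1/(es^*)$ and $1/(es_1)$, we find

$$\int_0^{1/s_1}H=\frac2e+\frac1e\log\frac{s^*}{s_1}+\Big(1-\frac2e\Big)=\Lambda_1.$$

Lemma A.2 now gives

$$\frac{A_1}\theta\ge\frac1\pi\int_0^{1/s_1}(2H-1)=\frac2\pi\Lambda_1-\frac1{\pi s_1}.$$

Hence $\theta\le(1+o(1))/\Lambda$.

*Construction.* Fix $\xi\in(0,1)$. Choose an integer $b\ge1$ such that $1/\sin(\pi/(2N))\le(1+\xi)2N/\pi$ for all $N\ge b$. Set $d_0=0$ and $d_j=\lceil s_*\rceil+jb$ for $j\ge1$. Let $J$ be the first index with $d_J\ge s^*$. Define

$$N_j=d_j-d_{j-1},\qquad c_1=\frac1{s_*},\qquad c_j=\frac1{ed_{j-1}}\quad(j\ge2),$$

and let $L$ be the shape corresponding to

$$S=S_{7,\xi\Lambda}\,\tilde S,\qquad\tilde S=\prod_{j=1}^JS_{N_j,c_j}.$$

It is regular of order $d_J+6$.

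We first bound the variance. Comparison with the integral of $1/t$ gives

$$\sum_{j=1}^JN_jc_j\le\Lambda+\frac{b+1}{s_*}.$$

The right side is $\Lambda(1+o(1))$, because $s_*\Lambda\ge1+e^{-1}\log s^*$. For large $s^*$, Lemma A.3 therefore applies with $W=10\Lambda$, and

$$\|L\|^2\le\frac2\pi\Lambda(1+C\xi) \tag{A.10}$$

with $C$ absolute.

Next we bound the bias. Fix $s\in[s_*,s^*]$, and let $\theta_j$ be the length of $[d_{j-1},d_j]\cap[0,s]$. Then $0\le\theta_j\le N_j$, $\sum\theta_j=s$, and

$$\sum_j\theta_j\log\frac1{c_j}\le s_*\log s_*+\int_{s_*}^s(1+\log t)\,dt=s\log s.$$

By (A.1), $|\tilde S(\mathrm i\omega)|\le\prod_j(\omega/c_j)^{\theta_j}\le(s\omega)^s$, and also $|\tilde S(\mathrm i\omega)|\le1$. Consequently

$$W^6\frac{|S(\mathrm i\omega)|}{\omega^{s+6}}\le\frac{10^6}{\xi^7\Lambda}\,\omega\min(\omega^{-s},s^s)\le\frac{10^6s^{s-1}}{\xi^7\Lambda}.$$

Since $W^{-s}\le1/\Lambda$, Lemma A.3 gives $B_s(L)\le C_\xi s^{s+2}/\Lambda$, where $C_\xi$ depends only on $\xi$. Together with (A.10), this yields

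$$\Lambda\operatorname{eff}_s(L)\ge\frac1{1+C\xi}\cdot\frac{\pi Q_s^*}{2s}\Big(\frac{\Lambda}{C_\xi s^2}\Big)^{1/s}. \tag{A.11}$$

By Lemma A.4 and $\Lambda\ge1$, there is an $s_0=s_0(\xi)$ such that the product of the last two factors in (A.11) is at least $1-\xi$ whenever $s\ge s_0$. If the range contains some $s<s_0$, then $\Lambda\ge e^{-1}\log(s^*/s_0)\to\infty$. As $Q_s^*/s$ is bounded away from zero on $[1,s_0]$, that product then exceeds one for all such $s$ once $s^*$ is large.

Thus, for large $s^*$,

$$\Lambda\inf_{s\in[s_*,s^*]}\operatorname{eff}_s(L)\ge\frac{1-\xi}{1+C\xi}.$$

Letting $\xi\to0$ completes the proof of part (a).

**Part (b).** We may assume $L\ne0$ and dilate it so that $\|L\|=1$. Let $Z(\omega)$ be the number of integers $s\ge1$ with $eQ_s(L)\omega\le1$. For almost every $\omega>0$, Lemma A.1(a) gives $|S(\mathrm i\omega)|\le e^{-s}$ for each such $s$. Wherever $Z\ge1$, it follows that $|S|\le e^{-Z}$ and $\Xi(|S|)\ge2Z-1\ge Z$. By Lemma A.2,

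$$\pi\ge\int_0^\infty Z(\omega)\,d\omega=\sum_{s=1}^\infty\frac1{eQ_s(L)}.$$

The proof of Theorem 2 shows that the Bartlett kernel satisfies

$$Q_s(L_{s-1})<\frac{\pi e}8\cdot\frac{4s^2}{\pi(2s+1)}<\frac{es}4.$$

Hence $\operatorname{eff}_s(L)/s\le e/(4Q_s(L))$, and summing over $s$ gives the result. ■

## References

[1] Agakhanov, S. A. and G. I. Natanson (1966): "Approximation of Functions by Fourier–Jacobi Sums," *Doklady Akademii Nauk SSSR*, 166, 9–10.

[2] Armstrong, T. B. and M. Kolesár (2020): "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics*, 11, 1–39.

[3] Bode, H. W. (1945): *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York.

[4] Butterworth, S. (1930): "On the Theory of Filter Amplifiers," *Experimental Wireless and the Wireless Engineer*, 7, 536–541.

[5] Cheng, M.-Y., J. Fan and J. S. Marron (1997): "On Automatic Boundary Corrections," *The Annals of Statistics*, 25, 1691–1708.

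[6] Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

[7] Donoho, D. L. and M. G. Low (1992): "Renormalization Exponents and Optimal Pointwise Rates of Convergence," *The Annals of Statistics*, 20, 944–970.

[8] Gao, W. Y. (2018): "Minimax Linear Estimation at a Boundary Point," *Journal of Multivariate Analysis*, 165, 262–269.

[9] Garnett, J. B. (1981): *Bounded Analytic Functions*, Academic Press, New York.

[10] Gelman, A. and G. Imbens (2019): "Why High-Order Polynomials Should Not Be Used in Regression Discontinuity Designs," *Journal of Business and Economic Statistics*, 37, 447–456.

[11] Gopengauz, I. E. (1967): "A Theorem of A. F. Timan on the Approximation of Functions by Polynomials on a Finite Segment," *Mathematical Notes*, 1, 110–116.

[12] Gronwall, T. H. (1913): "Über die Laplacesche Reihe," *Mathematische Annalen*, 74, 213–270.

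[13] Imbens, G. and S. Wager (2019): "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

[14] Kalyabin, G. A. (2004): "Sharp Constants in Inequalities for Intermediate Derivatives (the Gabushin Case)," *Funktsional'nyi Analiz i ego Prilozheniya*, 38(3), 29–38.

[15] Lepski, O. V. (1990): "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

[16] Pei, Z., D. S. Lee, D. Card and A. Weber (2022): "Local Polynomial Order in Regression Discontinuity Designs," *Journal of Business and Economic Statistics*, 40, 1259–1267.

[17] Sun, Y. (2005): "Adaptive Estimation of the Regression Discontinuity Model," manuscript, Department of Economics, University of California, San Diego.

[18] Yovits, M. C. and J. L. Jackson (1955): "Linear Filter Optimization with Game Theory Considerations," *IRE National Convention Record*, Part 4, 193–199.

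[19] Zelikin, M. I. and L. F. Zelikina (1999): "Exact Constants in Kolmogorov-Type Inequalities," *Proceedings of the Steklov Institute of Mathematics*, 227, 131–139.
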